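\documentclass{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Regret by Symmetry: A Short Proof of the Galeazzi--Franke Stability Theorem for Uniform Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Galeazzi and Franke let four types of maximin players compete in random
symmetric $2\times2$ games, and state that only the regret type is
evolutionarily stable. We give a short proof for i.i.d.\ uniform payoffs
on $\{0,\dots,N\}$, $N\ge1$, with ties broken by a fair coin. It uses one
identity and three symmetries, and it covers every full-support
distribution that is symmetric about $N/2$. Some condition on the
distribution is necessary: for each $N\ge2$ there is a full-support
distribution under which none of the four types is stable. We also show
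that, for any full-support distribution, only the competitive type can
upset the stability of regret.
\end{abstract}

\section{Preamble}

\begin{quotation}
\textit{Try to treat symmetrically what is symmetrical, and do not
destroy wantonly any natural symmetry.} \cite{Pol45}
\end{quotation}

The advantage of one action over the other in a $2\times2$ game has two
parts. The first is the advantage against a co-player who tosses a coin.
The second is a correction for what the co-player really does. A regret
minimizer always gets the first part right. In a single game the
correction may outweigh this, but on average over games it may cancel.
This note looks for symmetries that make it cancel, or at least fix its
sign.

\section{Intro}

Galeazzi and Franke \cite{GF15} ask which ways of perceiving payoffs
survive when fitness is averaged over a class of games. Their main
theorem (their Proposition~1) concerns players who apply maximin to
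actual, altruistic, competitive or regret payoffs, in symmetric
$2\times2$ games with i.i.d.\ entries from $\{0,\dots,N\}$. It says that
the regret type is evolutionarily stable and the other three are not.

We prove this for all four types and every $N\ge1$, under uniform
sampling and fair tie-breaking. The proof does not classify games, count
them, or evaluate any average payoff. All it needs from the uniform
distribution is full support and symmetry about the midpoint.

The statement in \cite{GF15} does not name a distribution, and the
sentence before it suggests that full support is enough. On that wider
reading the statement is false. We give a counterexample and prove the
part of the claim that remains true.

\section{Evolution of preferences}

In the indirect evolutionary approach, subjective preferences determine
behavior while objective payoffs determine reproduction (see
\cite{DEY07}). Competition between decision rules over randomly drawn
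games is simulated in \cite{FG14}, \cite{GF15} and \cite{GG21}. For regret
minimization as a way of playing games, see \cite{HP12}.

The arXiv text of \cite{GF15} refers for its proofs to an appendix that it
does not include. The closest argument known to us is in the later
article \cite{GF17} and the thesis \cite{Gal17}, which we describe from
memory. It compares two of the types, regret and actual payoff, and it
allows interval beliefs, which we do not consider. It sorts games into
strategic classes, and matches games that are unfavorable to regret with
equally likely games that are favorable. Credit for the idea of matching
games belongs there. Our contribution is to apply it to a single term of
the payoff difference. The comparison of those two types then reduces to
swapping the columns of the matrix, and the other two types take a few
more lines.

\section{The model}

A game $G=(a,b,c,d)$ is symmetric, has actions I and II, and gives the row
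player the payoffs
\[
\begin{array}{c|cc}
\pi & \mathrm{I} & \mathrm{II}\\ \hline
\mathrm{I} & a & b\\
\mathrm{II} & c & d
\end{array}
\]
The entries are drawn independently from a distribution $\nu$ on
$\{0,\dots,N\}$. Throughout, $\nu$ has full support and $N\ge1$ (for $N=0$
all types earn the same). Call $\nu$ \emph{symmetric} if
$\nu(i)=\nu(N-i)$ for all $i$. We write
\[
X=a-d,\qquad Y=b-c,\qquad Z=a+d-b-c,\qquad D=X+Y.
\]
Thus $D$ is the difference between the two row sums.

\subsubsection*{Subjective preference types}

The four types of \cite{GF15} value action $i$ against action $j$ as
follows:
\begin{itemize}
\item regret type $r$: $\ \pi(i,j)-\max_{i'}\pi(i',j)$;
\item actual payoff type $m$: $\ \pi(i,j)$;
\item competitive type $k$: $\ \pi(i,j)-\pi(j,i)$;
\item altruistic type $\ell$: $\ \pi(i,j)+\pi(j,i)$.
\end{itemize}

\subsubsection*{Choice principles}

Players are \emph{radically uncertain}: each picks an action whose worst
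subjective value is largest. Since \cite{GF15} leaves ties open, we adopt
the neutral convention that an indifferent player tosses her own fair
coin. Code action I as $+1$, action II as $-1$, and the coin toss as $0$.
A type is then a function from games to $\{-1,0,1\}$, which we denote by
the same letter.

\medskip

\textbf{Remark 1.} \emph{Let $x=\sgn X$. Let $h=1$ if
$b+c\le2\min(a,d)$, and $h=0$ otherwise. Then}
\[
r=\sgn D,\qquad m=\sgn\bigl(\min(a,b)-\min(c,d)\bigr),\qquad
k=\sgn Y,\qquad \ell=x(1-h).
\]

The formula for $m$ is the definition. The largest regrets of I and II are
$\max(0,c-a,d-b)$ and $\max(0,b-d,a-c)$. They are equal if $D=0$. If $D>0$,
the second is larger, because it is positive, $b-d>c-a$ and $a-c>d-b$. The
case $D<0$ is symmetric. The competitive type compares $\min(0,Y)$ with
$\min(0,-Y)$. The altruist compares $\min(2a,b+c)$ with $\min(2d,b+c)$;
these are equal if $h=1$, and are ordered like $a$ and $d$ if $h=0$.

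\subsubsection*{Fitness}

In a given game, type $s$ earns against type $t$ the expected payoff
\[
\tfrac14\bigl(a+b+c+d+sD+t(X-Y)+stZ\bigr).
\]
This is the usual multilinear expansion of a function of two signs. For
$s,t=\pm1$ it returns the four entries of $\pi$, and an independent coin
toss replaces a sign by its mean $0$. Let $F(s,t)$ be its average over
games. For any types $s',s,t$ we get
\begin{equation}\label{eq:gain}
4\bigl(F(s',t)-F(s,t)\bigr)=\E[(s'-s)D]+\E[(s'-s)tZ].
\end{equation}

A type $t$ is \emph{evolutionarily stable} \cite{May82} if, for each other
type $s$, either $F(t,t)>F(s,t)$, or $F(t,t)=F(s,t)$ and $F(t,s)>F(s,s)$.

\section{Results}

We begin with the main theorem. We then drop the symmetry of $\nu$, and
finally let the players' beliefs vary.

\subsubsection*{Radical uncertainty}

When $\nu$ is symmetric, the regret type wins each of its three pairwise
contests outright.

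\medskip

\textbf{Proposition 1.} \emph{Let $\nu$ be symmetric, for instance
uniform. For each $s\in\{m,k,\ell\}$,}
\[
F(r,r)>F(s,r)\qquad\text{\emph{and}}\qquad F(r,s)>F(s,s).
\]
\emph{Hence $r$ is the only evolutionarily stable type among
$r,m,k,\ell$. For $s=m$, both inequalities hold without symmetry of $\nu$.}

\medskip

\emph{Proof.} Given in Appendix A.

\medskip

The two terms of \eqref{eq:gain} are the two parts described in the
Preamble. The first favors regret in every game. The second vanishes in
the contests with $m$ and $k$, and is nonnegative in the contest with
$\ell$.

\subsubsection*{Skewed payoff distributions}

The next result shows how far Proposition 1 is independent of the
frequencies of games. It plays no role in the proof of Proposition 1.

\medskip

\textbf{Proposition 2.} \emph{For every full-support $\nu$, symmetric or
not:}
\begin{itemize}
\item[(i)] \emph{none of $m,k,\ell$ is evolutionarily stable;}
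\item[(ii)] \emph{$F(r,r)>F(m,r)$ and $F(r,r)>F(\ell,r)$.}
\end{itemize}
\emph{However, for each $N\ge2$ there is a full-support $\nu$ with
$F(k,r)>F(r,r)$. For this $\nu$, none of the four types is evolutionarily
stable.}

\medskip

\emph{Proof.} Given in Appendix B.

\medskip

The counterexample rests on the game $(1,2,2,0)$. Two regret minimizers
both play I and earn $1$. A competitive mutant plays II half of the time,
and then earns $2$. If the payoff $2$ is common enough, this game and its
relabeled copy outweigh all the games in which the mutant loses.

\subsubsection*{Correlated epistemic types}

The corollary drawn in \cite{GF15} involves only $r$ and $m$, so it needs
no symmetry of $\nu$.

\medskip

\textbf{Corollary 1.} \emph{Suppose that, independently of the game, both
players are radically uncertain with probability $p>0$, and otherwise both
maximize expected subjective utility under the same probabilistic belief.
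In the competition between the regret type and the actual payoff type,
only the regret type is evolutionarily stable.}

\medskip

\emph{Proof.} Given in Appendix A.

\section{Conclusion}

In a $2\times2$ game, to minimize regret is to choose the row with the
larger sum. With i.i.d.\ payoffs from a symmetric distribution, none of
the three rivals of \cite{GF15} can recover, in a pairwise contest with
regret, what it loses by choosing otherwise. Under a skewed distribution
the rivals are still unstable, but the competitive type may invade a
population of regret minimizers.

\appendix

\section{Proofs of Proposition 1 and Corollary 1}

\emph{Proof of Proposition 1.} Take $s'=r$ and $t\in\{r,s\}$ in
\eqref{eq:gain}. The first term is positive: $(r-s)D=|D|-sD\ge0$ in every
game, and the game $(1,0,0,0)$ has $D=1$ and $m=k=\ell=0$. So it is enough
to show that
\[
\E[(r-s)tZ]\ge0 .
\]

\emph{Actual payoff type.} The column swap $(a,b,c,d)\mapsto(b,a,d,c)$
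preserves probabilities, $r$ and $m$, and it negates $Z$. So the
expectation is $0$, for any $\nu$.

\smallskip

\emph{Competitive type.} Since $\nu$ is symmetric, the reflection
$(a,b,c,d)\mapsto(N-d,N-c,N-b,N-a)$ preserves probabilities. It fixes $X$
and $Y$ and negates $Z$. Hence
\begin{equation}\label{eq:zero}
\E[f(X,Y)\,Z]=0\quad\text{for every function }f.
\end{equation}
Both $r$ and $k$ are functions of $(X,Y)$, so the expectation is again $0$.

\smallskip

\emph{Altruistic type.} From $\ell=x(1-h)$ and $h\in\{0,1\}$ we have
\[
(r-\ell)\ell=(r-x)x+(x^2-xr)h,\qquad (r-\ell)r=(r-x)r+xrh .
\]
Multiply by $Z$ and take expectations. The first summands drop out by
\eqref{eq:zero}, leaving $\E[(x^2-xr)hZ]$ and $\E[xrhZ]$. By the definition
of $h$ we have $hZ\ge0$, and $x^2\ge xr$, so the former is nonnegative.
For the latter, exchange $b$ and $c$. This preserves probabilities, $X$,
$h$ and $Z$, and negates $Y$. Therefore
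\[
2\,\E[xrhZ]=\E\bigl[x\bigl(\sgn(X+Y)+\sgn(X-Y)\bigr)hZ\bigr]\ge0,
\]
because for $X\ne0$ at least one of $X+Y$ and $X-Y$ has sign $x$.

\smallskip

This proves both inequalities. The first makes $r$ stable, and the second
makes each rival unstable. \qed

\medskip

\emph{Proof of Corollary 1.} The two subjective utilities differ by a term
that depends only on the co-player's action. Under a probabilistic belief
the two types therefore act alike. So the advantage of $r$ over $m$ against
$t\in\{r,m\}$ is $p\,(F(r,t)-F(m,t))$, which is positive by
Proposition~1. \qed

\section{Proof of Proposition 2}

The claims about $m$ are in Proposition 1. For the others, note that
renaming the actions, $(a,b,c,d)\mapsto(d,c,b,a)$, preserves probabilities
and $Z$, and negates $D$ and all four types. So games with $t=-1$
contribute as much to \eqref{eq:gain} as games with $t=1$. Since
$D+Z=2(a-c)$,
\begin{equation}\label{eq:half}
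F(s',t)-F(s,t)=\E\bigl[(s'-s)(a-c)\mathbf 1_{t=1}\bigr]
+\tfrac14\E\bigl[(s'-s)D\,\mathbf 1_{t=0}\bigr].
\end{equation}

\emph{Type $m$ invades $k$.} Take $s'=m$ and $s=t=k$. If $k=1$ and $m<1$,
then $\min(a,b)\le c<b$, so $a\le c$. Thus the first term is nonnegative.
If $k=0$, then $b=c$, so $D=a-d$ and $mD\ge0$. In the game $(1,1,1,0)$ we
have $k=0$ and $mD=1$. Hence $F(m,k)>F(k,k)$.

\medskip

\emph{Type $r$ invades $\ell$.} Take $s'=r$ and $s=t=\ell$. The second term
is $\frac14\E[|D|\mathbf 1_{\ell=0}]$, which is positive because of
$(1,0,0,0)$. A game contributes negatively to the first term only if
$\ell=1$, $a>c$ and $D\le0$, and its integrand is then at least $-2(a-c)$.
In such a game $d>b$ and $b+c>2d$, so $c>d$. The equally likely game
$(c,b,a,d)$ therefore has $\ell=1$ and $r=-1$, and its integrand is
$2(a-c)$. This matching is injective, so the first term is nonnegative.
Hence $F(r,\ell)>F(\ell,\ell)$, which completes (i).

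\medskip

\emph{Type $r$ resists $\ell$.} By \eqref{eq:half},
\[
F(r,r)-F(\ell,r)=\E\bigl[(1-\ell)(a-c)\mathbf 1_{D>0}\bigr].
\]
Condition on the sorted entries $w_1\ge w_2\ge w_3\ge w_4$, and sum the
integrand over their $24$ equally likely orderings. A negative term needs
$D>0$, $a<c$ and $\ell<1$. The first two conditions give $b>d$. Then $a>d$
would force $\ell=1$, so $a\le d$, and $D>0$ gives $b>c$. Thus $a=w_4$,
$b=w_1$, and
\[
\delta:=w_1+w_4-w_2-w_3>0 .
\]
So the sum is nonnegative when $\delta\le0$.

Let $\delta>0$. If $w_3>w_4$, negative terms can come only from the two
orderings $(w_4,w_1,w_2,w_3)$ and $(w_4,w_1,w_3,w_2)$. If $w_3=w_4$, they
require $w_2>w_4$ and come from the two orderings that give the game
$(w_4,w_1,w_2,w_4)$, where $\ell=0$. Either way they total at least
$-2(w_2+w_3-2w_4)$. On the other side, the orderings
\[
(w_1,w_3,w_4,w_2),\qquad(w_1,w_4,w_3,w_2),\qquad(w_3,w_1,w_4,w_2)
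\]
all have $D>0$, $a\ge c$ and $\ell\le0$. They contribute at least
$(w_1-w_4)+(w_1-w_3)+(w_3-w_4)=2(w_1-w_4)$. The whole sum is thus at least
$2\delta$. The entries $1,0,0,0$ show that $\delta>0$ has positive
probability, and (ii) follows.

\medskip

\emph{Type $k$ can invade $r$.} Let $N=2$ and
$(\nu(0),\nu(1),\nu(2))=(1,1,10)/12$. By \eqref{eq:half},
\[
F(r,r)-F(k,r)=\E\bigl[(1-k)(a-c)\mathbf 1_{D>0}\bigr].
\]
The integrand is nonzero exactly when $a-d>c-b\ge0$ and $a\ne c$. There are
seven such games:
\begin{center}
\begin{tabular}{lccccccc}
\hline
$abcd$ & 1000 & 2000 & 2001 & 2110 & 2111 & 2010 & 1220\\ \hline
$(1-k)(a-c)$ & 1 & 2 & 2 & 1 & 1 & 2 & $-1$\\
$12^4\times$ probability & 1 & 10 & 10 & 10 & 10 & 10 & 100\\ \hline
\end{tabular}
\end{center}
Hence $F(r,r)-F(k,r)=-19/12^4<0$. For $N>2$, move a sufficiently small
positive mass to each of $3,\dots,N$. The inequality persists because $F$
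is continuous in $\nu$. So $r$ is not stable, and by (i) no other type is.
\qed

\end{document}
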